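# Online Ranking with Heterogeneous Verifiers: Tight Regret Bounds for Top-Heavy and Diffuse Position Weights

Claude

*Autonomous unpublished manuscript*

## Abstract

A platform ranks items using reviews that may be manipulated. Human verifiers check reviews at rates that depend on both the verifier and the item. We determine how fast such a system can learn for every known matrix of exponential verification rates, assuming that reviews are always waiting and verifiers can be preempted.

For $\varepsilon\le1/16$ and $\delta\le1/50$, finding an $\varepsilon$-best item with probability $1-\delta$ takes time $\Theta\big((\tau+\ln(1/\delta)/z^*)/\varepsilon^2\big)$, with universal constants. Here $z^*$ is the max-min verification rate and $\tau$ is a new explicit quantity, the *search time*. For top-heavy position weights, the minimax regret over a horizon $T$ has order $\min\{T,\sqrt{\tau T}\}$ times the scale of the weights. For diffuse weights, it is given by a different convex program. The two classes cover all power laws $k^{-p}$ with $p>0$ outside $[1,3/2]$, with constants depending only on $p$.

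## 1 Introduction

When reviews can be manipulated, a platform may be able to trust only those that a person has checked. Anonymous (n.d.) formulate this as online ranking with verification queues. In their multi-verifier model, verifier $i$ checks reviews of item $j$ at rate $\mu_{ij}$. Their policy maximizes the smallest rate given to an unresolved item, and their regret bound depends on the resulting max-min rate $z^*$. They give no lower bound for this model and list a better dependence on the verification rates as a future direction.

We ask which property of the matrix $\mu$ determines the speed of learning. The rate $z^*$ cannot be the answer. Consider three teams serving $K$ items:

- one generalist of rate $K$;
- one unit-rate specialist per item;
- one unit-rate verifier for each node of a binary category tree.

All three have $z^*=\Theta(1)$. We show that they need time of order $1/\varepsilon^2$, $(\log K)/\varepsilon^2$ and $(\log\log K)/\varepsilon^2$, respectively, to find an $\varepsilon$-best item. What separates them is how much capacity can be redirected as candidates drop out.

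Our main contribution is a formula, the search time $\tau$, that measures this effect up to universal constants for every rate matrix. With known rates, backlogged queues and preemption, it determines the time to identify a near-best item. It also determines the minimax regret for top-heavy position weights (Theorems 1 and 2).

The main difficulty is that good and nearly good items may all depend on the same verifiers. The best item may then receive little service, and poor items may escape elimination because they were never served. Our algorithm allows this congestion and extracts information from it. Starting from any item that survived, it traces which items took the service. We prove that most of the work on the traced items went to good ones.

We also determine the minimax regret for diffuse position weights (Theorem 3). Weights in neither class, such as the Zipf law $1/k$, remain open.

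Section 2 discusses earlier work and Section 3 gives the model. Section 4 treats the search time and Section 5 treats diffuse weights. Section 6 computes examples, and Section 7 concludes. The proofs are in Appendix A.

## 2 Related Work

Our model is that of Anonymous (n.d.). Their bounds depend on the quality gaps, whereas ours are worst-case over qualities. Rangi et al. (2022) study verification as a defense for bandits, with a single budget in place of a team.

For one sampler with equal rates, the complexity $\Theta(K\varepsilon^{-2}\log(1/\delta))$ is due to Even-Dar et al. (2006) and Mannor & Tsitsiklis (2004). Aronow et al. (2026) resolve the gap-entropy conjecture on instance-wise complexity, also for one sampler. Verification separates what is observed from what is displayed, as in the decoupled bandits of Avner et al. (2012).

Closest in aim are results that interpolate between bandit and full feedback. Chen et al. (2023) obtain rates tight up to constants when arms are observed in disjoint groups. Eldowa et al. (2023) sharpen the logarithmic factor for feedback graphs. These observation models differ from ours. For a general rate matrix, the standard two-point and union-bound arguments leave a factor $\log K$ between the lower and upper bounds on identification time. We close this gap for each matrix.

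Several ingredients are borrowed. Stages with doubling work targets appear in the stochastic scheduling algorithm of Crutchfield et al. (2008), whose analysis loses a doubly logarithmic factor. We also use the wrap-around rule of McNaughton (1959) and the sequential test of Wald (1945). Our count of traces draws on the container method of Kleitman & Winston (1982) and on the branching-process count of witness trees by Moser & Tardos (2010).

## 3 Model and Objective

### 3.1 Problem Formulation

**Ranking System.** There are $K\ge2$ items with unknown qualities $\beta_j\in[0,1]$. Customers arrive as a Poisson process of rate one and choose position $k$ with probability $\alpha_k$, where $\alpha_1\ge\dots\ge\alpha_K$ and $\sum_k\alpha_k=1$.

**Feedback.** Reviews of item $j$ have independent Bernoulli$(\beta_j)$ true values. With an unknown probability $\phi_j\in[0,1]$, the reported value is replaced by a manipulated one.

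**Human Verification.** Verifier $i\in[N]$ reveals the true value of a review of item $j$ after an exponential time of known rate $\mu_{ij}\ge0$. Every item has a verifier with positive rate. Several verifiers may work on different reviews of one item.

**Assumption 1.** *A review of each item is always available, and a verifier can be reassigned at any time.*

Section 4.5 relaxes this assumption. The *work* $w_j(t)$ is the integral up to time $t$ of the total rate assigned to item $j$. Indexed by work, the verified reviews of item $j$ form a unit-rate Poisson process with Bernoulli$(\beta_j)$ marks, which we call its *tape*. The tapes are independent. Let $Y_j(w)$ count the positive marks up to work $w$.

### 3.2 Policies and Objective

A policy chooses the ranking and the assignment of verifiers from the history. Let $\beta_{(k)}$ be the $k$-th largest quality, and let $j_k(t)$ be the item in position $k$ at time $t$. The regret is

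$$Reg(T)=\mathbb E\int_0^T\sum_k\alpha_k\big(\beta_{(k)}-\beta_{j_k(t)}\big)\,dt .$$

We write $Reg^*(T)$ for its minimax value over all qualities and manipulations. The *gap* of item $j$ is $\beta_{(1)}-\beta_j$. Let $Time^*(\varepsilon,\delta)$ be the least deterministic time by which some policy returns an item of gap at most $\varepsilon$, with probability at least $1-\delta$ on every instance.

Our policies ignore unverified reports. Our lower bounds take $\phi_j=1$ with fair-coin reports, so that only the tapes carry information. The letters $c,C$ denote positive universal constants that may change between occurrences.

## 4 Algorithms and Regret Bounds

### 4.1 The Search Time

An *allocation* is a matrix $x\ge0$ with $\sum_jx_{ij}\le1$ for each $i$. For $s\ge1$, put

$$\nu_j(x,s)=\sum_i\mu_{ij}\min\{1,sx_{ij}\},\qquad z^*=\max_x\min_j\nu_j(x,1).$$

Informally, $\nu_j(x,s)$ is the rate available to item $j$ once only a fraction $1/s$ of its competitors remain. Define

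$$D_j(x,\pi)=\int_1^{1/\pi_j}\frac{ds}{s\,\nu_j(x,s)},\qquad \tau=\inf_{x,\pi}\ \max_jD_j(x,\pi).\tag{1}$$

The infimum is over allocations $x$ and positive vectors $\pi$ with $\sum_j\pi_j\le1/2$.

We always have $1/(2z^*)\le\tau\le\ln(2K)/z^*$. A convex program of polynomial size gives a pair with $\max_jD_j(x,\pi)\le C\tau$ (Lemma 2). The algorithm fixes such a pair.

### 4.2 Priority Elimination with Tracing

**Timetable.** Let $\ell\ge1$ be an integer. Set

$$H=100,\qquad s_k=2^{2^k-1},\qquad L_j=\max\{k:s_k\le1/\pi_j\}\ge1 .$$

Stage $k$ has *weight* $g_k$, where $g_0=\ell$ and $g_k=2^k$ for $k\ge1$. Item $j$ goes through stages $0,\dots,L_j$ consecutively and *requests* verifiers at predetermined times.

- Stage 0 is the common window $[0,H\ell/z^*)$. Each verifier divides it into disjoint requests according to a max-min allocation, scaled so that every item has rate exactly $z^*$.
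- Stage $k\ge1$ of item $j$ lasts $H2^k/\nu_j(x,s_k)$. The item requests verifier $i$ for a fraction $\min\{1,s_kx_{ij}\}$ of this time.

To place the requests, cut time at all stage boundaries. In each resulting interval, for each verifier and each $k$, lay the stage-$k$ requests end to end, wrapping around the interval. Each fraction is at most one and their sum is at most $s_k$. Hence *at most $s_k$ items in stage $k$ request a given verifier at any time*.

**Scheduling Policy.** Each item has a hidden *size* $X_j\in[0,\infty]$ and is *active* until its work reaches $X_j$. Verifier $i$ serves the active requester with the largest $\mu_{ij}$, breaking ties by index. The timetable does not wait for items that lose service.

A pair $(j,k)$ is called a *node* of level $k$. It is *passed* if $j$ is active at the end of its stage $k$. Item $j$ is a *survivor* if $(j,L_j)$ is passed.

**Tracing.** The *region* of a node is

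$$\Omega_{jk}=\{(i,t,y):\ j\text{ requests }i\text{ at time }t\text{ in stage }k,\ \ 0<y\le\mu_{ij}\}.$$

With counting measure in $i$ and Lebesgue measure in $(t,y)$, we have $|\Omega_{jk}|=Hg_k$. For every node with $k\ge1$, draw $16\cdot2^k$ independent uniform *probes* from its region.

The procedure selects nodes and maintains the union $F$ of their regions. A region is *covered* if at least half of its measure lies in $F$. Start with $F=\emptyset$ and nominate the *root* $(j_0,L_{j_0})$, where $j_0$ is the survivor of smallest index. Each node is nominated at most once. Repeat the following steps, making all choices in a fixed order.

1. If a nominated node is unexamined, examine it. Select it if it is passed and its region is not covered. Then nominate $(j,k-1)$ for every covered $\Omega_{jk}$ with $k\ge1$.
2. Otherwise, if a selected node has an unopened probe, open it. Nominate $(j,k-1)$ for every $\Omega_{jk}$ with $k\ge1$ that contains the probe.
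3. Otherwise, stop and return $B=\{j:(j,0)\text{ is selected}\}$.

**Lemma 1 (Tracing).** *Suppose the sizes are independent, and call item $j$ light if $\mathbb Ee^{X_j}\le e^\ell$. The other sizes may have arbitrary distributions. With probability at least $1-2e^{-\ell}$, either there is no survivor, or light items received less than half of the total work given to $B$.*

**Finding an Item.** We use three nested procedures. Each step uses fresh reviews.

*Screen*$(\theta,\varepsilon,\ell)$ runs the timetable with time and work measured in units of $16/\varepsilon^2$. Item $j$ becomes inactive when $Y_j(w)-(\theta+\varepsilon/2)w$ reaches $-\ell/\varepsilon$, where $w$ is unscaled work. If there is a survivor, the procedure traces and returns $2\ell$ independent draws from $B$, with probabilities proportional to work. Otherwise it returns nothing.

*Refine*$(a,\varepsilon,\ell)$ tries to improve a current item $a$.

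1. Give every item work $w=3200\ell/\varepsilon^2$ using a max-min allocation, and set $\hat\beta_j=Y_j(w)/w$.
2. Run *Screen*$(\hat\beta_a+\varepsilon/2,\varepsilon/4,\ell)$.
3. Repeat step 1. Among $a$ and the items returned in step 2, output the one with the largest new estimate.

*Find*$(R,\ell)$ starts from any item. For $r=1,\dots,R$, it applies *Refine* with $\varepsilon_r=(4/5)^r$ and $\ell_r=\ell+R-r$. To search within a subset, give all other items size zero.

**Ranking Policy.** Epoch $m=0,1,\dots$ has length $2^m\max_jD_j(x,\pi)$. During an epoch, fill the positions in order by running *Find*$(R,1)$ on the remaining items. Position $k$ gets a share of the epoch proportional to $(\alpha_k-\alpha_K)^{2/3}$, and uses the largest $R\ge0$ that fits. Display the resulting ranking during the next epoch. The ranking in epoch 0 is arbitrary.

### 4.3 Regret Analysis

Define

$$A(\alpha)=\Big(\sum_k(\alpha_k-\alpha_K)^{2/3}\Big)^{3/2},\qquad d(\alpha)=\max_{1\le m\le K/2}(\alpha_m-\alpha_{m+1}).$$

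**Theorem 1.** *Under Assumption 1, the following hold for every rate matrix.*

*(a) For $\varepsilon,\delta\in(0,1/2)$,*
$$Time^*(\varepsilon,\delta)\le \frac C{\varepsilon^2}\Big(\tau+\frac{\ln(1/\delta)}{z^*}\Big).$$

*(b) For every $\alpha$ and $T$, the ranking policy has $Reg(T)\le CA(\alpha)\min\{T,\sqrt{\tau T}\}$.*

The proof rests on Lemma 1. Because of the priority rule, service lost by one item gives at least as much work to another. The traced set therefore received work at least $25W$, where $W$ is the total weight of the selected nodes. There are only $e^{O(W)}$ possible traces of weight $W$, however large $K$ and $N$ are. A union bound then shows that light items cannot account for this much work.

### 4.4 Lower Bound

**Theorem 2.** *Under Assumption 1, the following hold for every rate matrix.*

*(a) For $0<\varepsilon\le1/16$ and $0<\delta\le1/50$,*
$$Time^*(\varepsilon,\delta)\ge \frac c{\varepsilon^2}\Big(\tau+\frac{\ln(1/\delta)}{z^*}\Big).$$

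*(b) For every $\alpha$ and $T$, $Reg^*(T)\ge c\,d(\alpha)\min\{T,\sqrt{\tau T}\}$.*

The proof extracts a feasible pair for (1) from any successful policy. The allocation $x$ is the policy's average behavior on a reference instance. The weight $\pi_j$ comes from the median work given to item $j$ when that item is made the best.

Call $\alpha$ *$\kappa$-top-heavy* if $A(\alpha)\le\kappa d(\alpha)$. For such weights, Theorems 1 and 2 give

$$Reg^*(T)=\Theta_\kappa\big(d(\alpha)\min\{T,\sqrt{\tau T}\}\big).$$

The following weights are top-heavy with $\kappa$ independent of $K$:

- geometric weights with a fixed ratio;
- $\alpha_k\propto k^{-p}$ with fixed $p>3/2$;
- a fixed number $m\le K/2$ of equally featured positions above an otherwise flat list.

### 4.5 Empty Queues and Non-Preemptive Verifiers

**Proposition 1.** *Replace Assumption 1 by the following: queues start empty, verifications cannot be interrupted, and $\alpha_K>\sum_i\mu_{ij}$ for all $j$. Then Theorem 2 still holds. Theorem 1(b) holds with an additional term $O(\log^2(2+T))$, whose constant depends on $\alpha$ and $\mu$.*

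## 5 Diffuse Position Weights

When attention is spread over the list, the platform must estimate many items, and a different quantity governs regret. Put $b_k=\alpha_k-1/K$ and

$$\|v\|_\alpha=\max_{\text{permutations }\varrho}\ \sum_k|b_k|\,|v_{\varrho(k)}| .$$

Let $M(y)$ be the sum of the $y$ largest $|b_k|$, interpolated linearly on $[0,K]$. For $\gamma>0$, call $\alpha$ *$(\kappa,\gamma)$-diffuse* if $M(uy)\le\kappa u^\gamma M(y)$ for all $u\in[0,1]$ and $y\in[0,K]$.

Linear weights are diffuse. So are the weights $\alpha_k\propto k^{-p}$ with $0<p<1$, for which $M(y)=\Theta_p(\alpha_1\min\{y,y^{1-p}\})$.

**Theorem 3.** *Under Assumption 1, for every rate matrix, every $(\kappa,\gamma)$-diffuse $\alpha$ and every $T$,*

$$Reg^*(T)=\Theta_{\kappa,\gamma}(T\,\Phi),\qquad \Phi=\min_x\Big\|\big((1+T\nu_j(x,1))^{-1/2}\big)_j\Big\|_\alpha .$$

*A verification schedule that does not depend on the observations attains this order.*

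## 6 Examples

**One Verifier.** Here $1/z^*=\sum_j1/\mu_{1j}$. Taking $x_{1j}=z^*/\mu_{1j}$ and $\pi_j=x_{1j}/2$ gives $\nu_j(x,s)\ge sz^*/2$ throughout the integral. Hence $\tau=\Theta(1/z^*)$.

**Specialists.** With one unit-rate verifier per item, $z^*=1$ and $\tau=\ln(2K)$.

**A Category Tree.** Let the $K\ge4$ items be the leaves of a complete binary tree. Each node has a unit-rate verifier for the leaves below it, so $1\le z^*<2$. Uniform $x$ and $\pi$ give $\nu_j(x,s)\ge\max\{1,\log_2s\}$ for $s<2K$. Hence $\tau=O(\log\log K)$.

Conversely, for any $x$, the average of $\nu_j(x,s)$ over items is at most $\sum_{r\ge0}\min\{1,s2^{-r}\}\le\log_2s+3$. At least half of the items have $\pi_j\le1/K$. Jensen's inequality over these items gives

$$\tau\ge\int_1^K\frac{ds}{s(2\log_2s+6)}=\Omega(\log\log K).$$

**One Slow Item.** Take $\alpha_k\propto K+1-k$ and one verifier, with rate $K^{-2}$ on one item and rate one on the rest. For $T\ge K^2$, the objective in Theorem 3 has order $K/\sqrt T$ at the max-min allocation. Giving the slow item only half of the time lowers it to $O(\sqrt{K/T})$. For diffuse weights, the max-min allocation can therefore miss the optimum by a polynomial factor.

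## 7 Conclusion

With known rates, backlog and preemption, the max-min rate determines the cost of confidence in identifying a near-best item. The search time determines the cost of locating it. We obtained tight regret bounds for every rate matrix under top-heavy and under diffuse position weights. We have not determined the regret for intermediate weights, including $k^{-p}$ with $1\le p\le3/2$, or for unknown rates. The constants were not optimized.

## References

Anonymous. Online ranking with unfair feedback and human verification: Hierarchical elimination and regret bounds. Manuscript under review, n.d.

P. M. Aronow, N. Kallus, and P. Lopatto. A positive resolution of the gap-entropy conjecture. arXiv:2609.10529, 2026.

O. Avner, S. Mannor, and O. Shamir. Decoupling exploration and exploitation in multi-armed bandits. *ICML*, 2012.

H. Chen, Y. He, and C. Zhang. On interpolating experts and multi-armed bandits. arXiv:2307.07264, 2023.

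C. Crutchfield, Z. Dzunic, J. T. Fineman, D. R. Karger, and J. H. Scott. Improved approximations for multiprocessor scheduling under uncertainty. arXiv:0802.2418, 2008.

K. Eldowa, E. Esposito, T. Cesari, and N. Cesa-Bianchi. On the minimax regret for online learning with feedback graphs. *NeurIPS*, 2023.

E. Even-Dar, S. Mannor, and Y. Mansour. Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems. *JMLR*, 7, 2006.

D. J. Kleitman and K. J. Winston. On the number of graphs without 4-cycles. *Discrete Mathematics*, 41, 1982.

S. Mannor and J. N. Tsitsiklis. The sample complexity of exploration in the multi-armed bandit problem. *JMLR*, 5, 2004.

R. McNaughton. Scheduling with deadlines and loss functions. *Management Science*, 6, 1959.

R. A. Moser and G. Tardos. A constructive proof of the general Lovász local lemma. *Journal of the ACM*, 57, 2010.

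A. Rangi, L. Tran-Thanh, H. Xu, and M. Franceschetti. Saving stochastic bandits from poisoning attacks via limited data verification. *AAAI*, 2022.

A. Wald. Sequential tests of statistical hypotheses. *Annals of Mathematical Statistics*, 16, 1945.

## A Proofs

We use Bernstein's inequality for Poisson variables in the form

$$\mathbb P\big(|Y_j(w)/w-\beta_j|\ge z\big)\le2e^{-wz^2/4}\qquad(0<z\le1).\tag{2}$$

### A.1 Properties of the Search Time

**Lemma 2.** *For every rate matrix:*

1. *$1/(2z^*)\le\tau\le\ln(2K)/z^*$.*
2. *$D_j$ is nonincreasing in $x$ and $\pi$, and $D_j(x/2,\pi/2)\le4D_j(x,\pi)$.*
3. *$\sum_{k=1}^{L_j}2^k/\nu_j(x,s_k)\le3D_j(x,\pi)$.*
4. *A convex program of polynomial size gives a pair with $\max_jD_j\le C\tau$.*

*Proof.* The function $\nu_j(x,s)$ is nondecreasing in $s$, and $\nu_j(x,s)/s$ is nonincreasing.

1. The integral over $[1,2]$ is at least $1/(2\nu_j(x,1))$. For the upper bound, use a max-min allocation and $\pi_j=1/(2K)$.

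2. Monotonicity is immediate. Halving $x$ at most doubles the integrand. The integral over $[1/\pi_j,2/\pi_j]$ is at most the integral over $[1,2]$.

3. The integral over $[s_{k-1},s_k]$ is at least $2^{k-1}\ln2/\nu_j(x,s_k)$.

4. Let $Q_j=\sum_{k=0}^{L_j}2^k/\nu_j(x,s_k)$. Splitting the integral at the points $s_k$ gives $D_j\le Q_j$. The term $k=0$ is at most the term $k=1$, so $Q_j\le6D_j$. Set
$$\widetilde D_j=\sum_{k\ge0}\frac{2^k(1-s_k\pi_j)_+^2}{\nu_j(x,s_k)} .$$
This is jointly convex, since $\nu_j$ is concave in $x$. For $k<L_j$ we have $s_k\pi_j\le1/2$, and the last term of $Q_j$ is at most twice the preceding one. Hence $Q_j/12\le\widetilde D_j\le Q_j$. By part 2, replacing $\pi_j$ by $\pi_j/2+1/(4K)$ costs a constant factor. It therefore suffices to minimize $\max_j\widetilde D_j$ with the extra constraints $\pi_j\ge1/(4K)$. Only terms with $s_k\le4K$ remain. ∎

### A.2 Proof of Lemma 1

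Suppose there is a survivor, and let $W$ be the total weight of the selected nodes. We begin with four deterministic facts.

**(F1)** Each point lies in at most $s_k$ regions of level $k$. A region of level 0 is disjoint from all other regions.

**(F2)** $HW/2\le|F|\le HW$, because each selected region adds more than half of its measure to $F$.

**(F3)** Let $\omega=(i,t,y)$ lie in the region of a passed node. Then verifier $i$ has an active requester of rate at least $y$ at time $t$. It therefore serves an item $\sigma(\omega)$ whose rate is at least $y$. So $\omega$ lies in the region of the current stage of $\sigma(\omega)$, and all earlier nodes of $\sigma(\omega)$ are passed. Moreover, the measure of $\{\omega:\sigma(\omega)=j\}$ is at most the work received by $j$.

**(F4)** If a passed node $(j,k)$ is nominated, then $j$ belongs to $B$ once no nomination is left unexamined. Indeed, after the node is examined its region is covered, so the passed node $(j,k-1)$ is nominated if $k\ge1$. Continuing downward, $\Omega_{j0}$ is covered. By (F1), this requires $(j,0)$ to be selected.

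The root is selected, so (F4) gives $j_0\in B$. Thus

$$W\ge\ell|B|\ge\ell,\qquad W\ge2^{L_{j_0}}.\tag{3}$$

**Step 1: the set $B$ received much work.** Condition on the sizes, which fixes $\sigma$. Let $\chi_m$ indicate that the $m$-th opened probe $\omega$ has $\sigma(\omega)$ outside the current set $B$. Let $p_m$ be the conditional probability of this event given the earlier opened probes.

Probes lie after stage 0. If $\chi_m=1$, then (F3) and (F4) show that $\sigma(\omega)$ joins $B$ before another probe is opened or the procedure stops. Hence $\sum_m\chi_m\le|B|\le W$.

Since $e^{p/2}(1-p+p/e)\le1$, the process $\exp\sum_m(p_m/2-\chi_m)$ is a supermartingale. With probability at least $1-e^{-\ell}$, therefore,

$$\sum_mp_m\le2(W+\ell)\le4W .$$

Let $U=\{\omega\in F:\sigma(\omega)\notin B\}$, where $B$ is the final set. Selected regions of level 0 do not meet $U$. For a selected node of level $k\ge1$, each of its $16\cdot2^k$ probes has $p_m\ge|U\cap\Omega_{jk}|/(H2^k)$, because $B$ only grows. Thus

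$$|U|\le\frac H{16}\sum_mp_m\le\frac{HW}4 .$$

By (F2) and (F3), the work received by $B$ is at least $|F|-|U|\ge HW/4=25W$.

**Step 2: there are few traces.** Now condition on the probes instead. A *trace* consists of a selected root $(j,L_j)$ and a complete sequence of decisions to select or reject the later examined nodes. We allow arbitrary decisions. A trace determines its nominations, $F$, $B$ and $W$ without reference to the sizes.

Consider the level-$k$ nominations other than the root, in a trace of weight $W$. By (F1), at most $s_{k+1}|F|/(H2^k)\le s_{k+1}W$ arise from covered regions. At most $16s_{k+1}W$ arise from probes. In total there are at most $17s_{k+1}W$.

Fix the root. Generate a random trace by selecting each later examined node of level $k$ independently with probability

$$q_k=\frac1{17\cdot2^{k+1}s_{k+1}} .$$

We have $\ln(1/q_k)=\ln17+(k+2^{k+1})\ln2\le5g_k$ and $1-q_k\ge e^{-2q_k}$. A given trace of weight $W$ is therefore generated with probability at least

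$$e^{-5W}\prod_{k\ge0}(1-q_k)^{17s_{k+1}W}\ge e^{-7W}.$$

So $\sum e^{-7W}\le1$ over the traces with a fixed root $(j,L_j)$. For these traces $W\ge2^{L_j}$, and hence $e^{-2W}\le1/s_{L_j+1}\le\pi_j$. Summing over roots,

$$\sum_{\text{traces}}e^{-9W}\le\frac12 .\tag{4}$$

**Step 3: light items received little work.** The sizes are independent of the probes. For a fixed trace satisfying (3), Markov's inequality gives

$$\mathbb P\Big(\sum_{j\in B\text{ light}}X_j\ge11W\Big)\le e^{\ell|B|-11W}\le e^{-\ell}e^{-9W}.$$

By (4), with probability at least $1-e^{-\ell}$ this happens for none of these traces. An item's work is at most its size, so the light items of the actual set $B$ received work at most $11W$. Comparing with the bound $25W$ from Step 1 proves the lemma. ∎

### A.3 Proof of Theorem 1

**Lemma 3.** *Let $\theta\ge0$ and $\varepsilon\le1$. Screen takes time at most $C(\tau+\ell/z^*)/\varepsilon^2$. If some item has quality at least $\theta+\varepsilon$, then with probability at least $1-4e^{-\ell}$ it returns some item of quality at least $\theta$.*

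*Proof.* The time bound follows from Lemma 2(3). Put $Z_j(w)=Y_j(w)-(\theta+\varepsilon/2)w$. The size $X_j$ is $\varepsilon^2/16$ times the work at which $Z_j$ first hits $-\ell/\varepsilon$. The sizes are independent, and $Z_j$ has no downward jumps.

If $\beta_j\ge\theta+\varepsilon$, then $\beta_j(e^{-\varepsilon}-1)+\varepsilon(\theta+\varepsilon/2)\le0$. So $e^{-\varepsilon Z_j}$ is a supermartingale, and $X_j=\infty$ with probability at least $1-e^{-\ell}$. In that case there is a survivor.

If $\beta_j<\theta$, then with $\lambda=\varepsilon/4$,

$$\beta_j(e^\lambda-1)-\lambda(\theta+\varepsilon/2)\le\lambda^2-\lambda\varepsilon/2=-\varepsilon^2/16 .$$

So $\exp(\lambda Z_j(w)+\varepsilon^2w/16)$ is a supermartingale. Optional stopping and monotone convergence give $\mathbb Ee^{X_j}\le e^{\ell/4}$, so $j$ is light.

By Lemma 1, outside a further event of probability $2e^{-\ell}$, each draw is light with probability below $1/2$. All $2\ell$ draws are then light with probability at most $e^{-\ell}$. ∎

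**Lemma 4.** *Let $\varepsilon\le1$, and let $a'$ be the output of Refine$(a,\varepsilon,\ell)$. The call takes time at most $C(\tau+\ell/z^*)/\varepsilon^2$, and $\mathbb E(\beta_a-\beta_{a'})_+^2\le\varepsilon^2$. If $a$ has gap at most $5\varepsilon/4$, then $a'$ has gap at most $\varepsilon$ with probability at least $1-8e^{-\ell}$.*

*Proof.* Steps 1 and 3 each take time $w/z^*$. The difference $\beta_a-\beta_{a'}$ is at most twice the largest estimation error among the at most $2\ell+1$ final candidates. The second moment of its positive part is thus at most $4(2\ell+1)/w\le\varepsilon^2$.

By (2), all estimates that are used are within $\varepsilon/20$ of their means, except with probability $(4\ell+4)e^{-2\ell}\le4e^{-\ell}$. It then suffices that some candidate has gap at most $0.9\varepsilon$.

Suppose $a$ has gap larger than $0.9\varepsilon$. The threshold $\theta=\hat\beta_a+\varepsilon/2$ lies in $[\beta_a+0.45\varepsilon,\ \beta_a+0.55\varepsilon]$, so $\beta_{(1)}\ge\theta+\varepsilon/4$. By Lemma 3, except with probability $4e^{-\ell}$, a returned item has quality at least $\theta$. Its gap is at most $0.8\varepsilon$. ∎

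**Part (a).** The duration of *Find*$(R,\ell)$ is at most

$$C\sum_{r\le R}\frac{\tau+(\ell+R-r)/z^*}{\varepsilon_r^2}\le C\,\frac{\tau+\ell/z^*}{\varepsilon_R^2}.$$

The initial gap is at most $\varepsilon_0=1$. Let $E_r$ be the event that call $r$ is the first to end with a gap above its target $\varepsilon_r$. Lemma 4 gives $\mathbb P(E_r)\le8e^{-\ell-(R-r)}$, and these probabilities sum to at most $13e^{-\ell}$. Take $\ell=\lceil\ln(13/\delta)\rceil$ and the smallest $R$ with $\varepsilon_R\le\varepsilon$.

**Part (b).** Take $\ell=1$. On $E_r$, the final gap is at most $\varepsilon_{r-1}$ plus the increases in gap during calls $r,\dots,R$. By Lemma 4, this sum has $L^2$ norm at most $\varepsilon_{r-1}+\sum_{s\ge r}\varepsilon_s\le7\varepsilon_r$. By Cauchy–Schwarz, the expected final gap is at most

$$\varepsilon_R+\sum_{r\le R}7\sqrt8\,\varepsilon_r\,e^{-(R-r)/2}\le C\varepsilon_R ,$$

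since $\tfrac54e^{-1/2}<1$. As $1/z^*\le2\tau$, a time budget $t$ gives expected gap at most $C\sqrt{\tau/t}$. The same holds within any subset, because items of size zero are light and never enter $B$.

Put $a_k=\alpha_k-\alpha_K$. The regret rate equals $\sum_ka_k(\beta_{(k)}-\beta_{j_k})$. When position $k$ is filled, some remaining item has quality at least $\beta_{(k)}$. With time shares $f_k\propto a_k^{2/3}$, the ranking built in an epoch of length $t$ therefore has expected regret rate at most

$$C\sum_{k:\,a_k>0}a_k\sqrt{\frac{\tau}{f_kt}}=CA(\alpha)\sqrt{\tau/t}.$$

Every ranking has regret rate at most $\sum_ka_k\le A(\alpha)$. Summing over epochs of length $\Theta(2^m\tau)$ proves the claim. ∎

### A.4 Proof of Theorem 2

**Lemma 5.** *Let $J\subseteq[K]$, $0<\Delta\le1/4$ and $\delta\le1/50$. Under $P_0$, let $\beta_j=1/2$ for all $j\in J$. Let $P_j$ differ only in that $\beta_j=1/2+\Delta$. Suppose a policy has an event $E$, determined by time $T$, with $P_0(E)\le\delta$ and $P_j(E)\ge1-\delta$ for all $j\in J$. Then there are an allocation $x$ and positive $(\pi_j)_{j\in J}$ with sum at most $1/2$ such that, for all $j\in J$,*

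$$D_j(x,\pi)\le C\Delta^2T,\qquad \nu_j(x,1)\ge\frac{c\ln(1/\delta)}{\Delta^2T}.$$

*Proof.* Let $x_{ij}$ be the expected fraction of $[0,T]$ that verifier $i$ spends on item $j$ under $P_0$.

**The rate bound.** Each verified review of $j$ contributes $-\frac12\ln(1-4\Delta^2)\le4\Delta^2$ to the divergence of the histories. So $KL(P_0\|P_j)\le4\Delta^2T\nu_j(x,1)$. The Bretagnolle–Huber inequality gives $KL(P_0\|P_j)\ge\ln(1/(4\delta))$, which proves the second claim.

**The weights.** Put $n_j(t)=4\Delta^2w_j(t)$. Let $\Lambda_j(n)$ be the likelihood ratio $dP_j/dP_0$ of tape $j$ up to scaled work $n$. It is a product of factors $1\pm2\Delta$. Hence $\mathbb E_0\Lambda_j(n)^2=e^n$, and $\Lambda_j(n)e^{-n}$ is a mean-one martingale under $P_j$. The likelihood ratio of the history at time $t$ is $\Lambda_j(n_j(t))$.

Let $k_j$ be a median of $n_j(T)$ under $P_j$. The event $E\cap\{n_j(T)\le k_j\}$ depends on tape $j$ only up to $k_j$. Therefore

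$$\mathbb E_0[\Lambda_j(k_j)\mathbf 1_E]\ge P_j\big(E,\ n_j(T)\le k_j\big)\ge\tfrac12-\delta .$$

So the covariance of $\Lambda_j(k_j)$ and $\mathbf 1_E$ under $P_0$ is at least $1/2-2\delta\ge0.46$. The variables $\Lambda_j(k_j)$ are independent under $P_0$, with variances at most $e^{k_j}$. Bessel's inequality gives

$$0.46^2\sum_{j\in J}e^{-k_j}\le\operatorname{Var}_0(\mathbf 1_E)\le0.02 .$$

Set $\pi_j=e^{-k_j}$. Then $\sum_j\pi_j\le1/10$, and in particular $k_j\ge2$.

**The integral.** Fix $j$ and let

$$G=\Big\{\sup_n\Lambda_j(n)e^{-n}\le10\Big\}\cap\{n_j(T)\ge k_j\}.$$

The maximal inequality gives $P_j(G)\ge0.4$. For $m=1,\dots,\lfloor k_j\rfloor$, let $I_m=\{t\le T:m-1\le n_j(t)<m\}$. Define

$$t_m=\mathbb E_j[\mathbf 1_G|I_m|]+2^{-m}T,\qquad y_{im}=\mathbb E_j\Big[\mathbf 1_G\int_{I_m}\mathbf 1\{i\text{ serves }j\text{ at }t\}\,dt\Big].$$

Then $\sum_mt_m\le2T$ and $y_{im}\le t_m$. On $G$, the likelihood ratio is at most $10e^m$ throughout $I_m$. Changing measure at each time $t$ gives $y_{im}\le10e^mTx_{ij}$. With $S_m=10(2e)^m$, we conclude that

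$$y_{im}\le t_m\min\{1,S_mx_{ij}\}.$$

On $G$, item $j$ receives work exactly $1/(4\Delta^2)$ during $I_m$. Hence

$$\frac1{10\Delta^2}\le\sum_i\mu_{ij}y_{im}\le t_m\,\nu_j(x,S_m).$$

The part of the integral in (1) over $[1,S_1]$ is at most $S_1/\nu_j(x,S_1)$. The part over $[S_m,S_{m+1}]$ is at most $\ln(2e)/\nu_j(x,S_m)$. Since $1/\pi_j\le S_{\lfloor k_j\rfloor+1}$, we get $D_j\le C\Delta^2\sum_mt_m\le C\Delta^2T$. ∎

Suppose the hypothesis of Lemma 5 holds for two sets $J_1,J_2$ whose union is $[K]$. Extend each vector $\pi$ by zeros and average the two pairs $(x,\pi)$. Lemma 2(2) then gives

$$\tau+\frac{\ln(1/\delta)}{z^*}\le C_0\Delta^2T\tag{5}$$

for a universal constant $C_0$.

**Part (a).** Let $\Delta=4\varepsilon$. Give a reference item quality $1/2+\Delta/2$, and let $J$ contain the other items. Under $P_0$, only the reference item has gap at most $\varepsilon$. Under $P_j$, only item $j$ does. Let $E$ be the event that the output is not the reference item. Using items 1 and 2 in turn as the reference gives (5), which is the claim.

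**Part (b).** Assume $d=d(\alpha)>0$, and choose $m\le K/2$ with $\alpha_m-\alpha_{m+1}=d$. Give a reference set of $m$ items quality $1/2+\Delta/2$, and let $J$ be its complement. Let $E$ be the event that the top $m$ items differ from the reference set during more than half of $[0,T]$.

By summation by parts, the regret rate is

$$\sum_{k<K}(\alpha_k-\alpha_{k+1})\sum_{h\le k}\big(\beta_{(h)}-\beta_{j_h(t)}\big),$$

and each inner sum is nonnegative. The term $k=m$ shows that the regret is at least $d\Delta T/4$ on $E$ under $P_0$, and on the complement of $E$ under $P_j$.

A worst-case regret of at most $d\Delta T/200$ would therefore give the hypothesis of Lemma 5 with $\delta=1/50$. Two disjoint reference sets would then give (5). This is impossible for $\Delta=\min\{1/4,\sqrt{\tau/(2C_0T)}\}$. ∎

### A.5 Proof of Proposition 1

On the lower-bound instances, arrivals and reports can be simulated without knowing $\beta$. Any policy for the restricted system can thus be run under Assumption 1, so Theorem 2 applies.

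For the upper bound, never assign a pair of rate zero. Freeze the algorithm's clock whenever the assignment is due to change or a verifier finds no review. During the pause, finish all verifications in progress and discard their results. Then wait until every queue holds at least $N$ reviews. Service times are memoryless and independent of true values, so on its own clock the algorithm has the same law as under Assumption 1.

Queue $j$ gains reviews at rate at least $\alpha_K$ and loses them at rate at most $\sum_i\mu_{ij}<\alpha_K$. Its length is bounded below by a difference of Poisson processes with positive drift. Hence the last time at which some queue holds fewer than $N$ reviews has finite mean. Pauses caused by shortage, and all waiting for reviews, take $O(1)$ expected time in total.

The number of assignment changes in a call to *Refine* is bounded independently of $\varepsilon$ and $\ell$. There are $O(\log^2(2+T))$ calls by time $T$. Finishing the verifications in progress takes expected time at most $N/\min\{\mu_{ij}:\mu_{ij}>0\}$ per change. The regret rate during pauses is at most one, which gives the claim. ∎

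### A.6 Proof of Theorem 3

Assume $\alpha$ is not constant, since otherwise both sides vanish. Write $\|\cdot\|=\|\cdot\|_\alpha$ and $\nu_j(x)=\nu_j(x,1)$. Let $x^*$ attain $\Phi$, and put $v_j=(1+T\nu_j(x^*))^{-1/2}$, so that $\|v\|=\Phi$.

For any vector $f$ we have $\|f\|=\int_0^\infty M(\#\{j:|f_j|>y\})\,dy$, and $M$ is concave and nondecreasing. If a random set $S$ contains each item with probability at most $u$, Jensen's inequality and diffuseness give

$$\mathbb E\|f\mathbf 1_S\|\le\kappa u^\gamma\|f\|.\tag{6}$$

**Upper bound.** Time-share according to $x^*$, so that item $j$ has work $w_j=t\nu_j(x^*)$ at each time $t=2^{-m}T$, for $m=0,\dots,m_0$. Choose $m_0$ so that $2^{-m_0}\le\Phi$. The first interval then contributes regret at most $T\Phi$. At each of these times, rank by $\hat\beta_j=\min\{1,Y_j(w_j)/w_j\}$, with $\hat\beta_j=0$ if $w_j=0$. The regret rate of this ranking is at most $2\|\hat\beta-\beta\|$.

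Put $e_j=(1+w_j)^{-1/2}\le\sqrt{T/t}\,v_j$. For all $h\ge0$,

$$\mathbb P(|\hat\beta_j-\beta_j|>he_j)\le2e^{-h^2/8}.$$

Indeed, the probability is zero if $he_j\ge1$. Otherwise the bound follows from (2) when $w_j\ge1$, and its right side exceeds one when $w_j<1$.

Since $|\hat\beta_j-\beta_j|\le e_j\sum_{h=0}^\infty\mathbf 1\{|\hat\beta_j-\beta_j|>he_j\}$, inequality (6) gives $\mathbb E\|\hat\beta-\beta\|=O_{\kappa,\gamma}(\sqrt{T/t}\,\Phi)$. Summing over the dyadic intervals gives regret $O_{\kappa,\gamma}(T\Phi)$.

**Lower bound, Step 1: a set of hard items.** Choose an integer $n$ with $\kappa n^{-\gamma}<1/100$. Call a set $S$ *cheap* if some allocation $x$ has $v_j^2T\nu_j(x)\ge32n$ for all $j\in S$.

Remove disjoint cheap sets with $\|v\mathbf 1_S\|>\Phi/100$ for as long as possible. Fewer than $n$ sets are removed, since a uniform choice among $n$ of them would contradict (6). Let $J$ be the remainder.

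Mix $x^*$, with weight $1/2$, and the allocations of the removed sets, each with weight $1/(2n)$. At this allocation, coordinate $j$ of the objective is at most $\sqrt2v_j$ on $J$ and at most $v_j/4$ elsewhere. Optimality of $x^*$ gives $\Phi\le\sqrt2\|v\mathbf 1_J\|+\Phi/4$. So $f=v\mathbf 1_J$ has $\|f\|\ge\Phi/2$.

Let $\beta_j=1/2+\rho f_j\xi_j$, with independent uniform signs $\xi_j$ and a constant $\rho\le1/4$ chosen below. Define the *gain* of a ranking as $\sum_kb_kf_{j_k}\xi_{j_k}$. The regret rate is $\rho$ times the best gain minus $\rho$ times the displayed gain.

**Step 2: the best gain is large.** Relabel the positions so that $\|f\|=\sum_j|b_j|f_j$. Let $Q$ be the set of items with $\xi_j\ne\operatorname{sign}b_j$, where $\operatorname{sign}0=1$. Keep the other items in place and permute $Q$ uniformly among its own positions.

Since $\sum_kb_k=0$, symmetry gives, for any $j'\ne j$,

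$$\mathbb E\Big[\frac{\mathbf 1\{j\in Q\}}{|Q|}\sum_{k\in Q}b_k\Big]=b_j\,\mathbb E\Big[\frac{\mathbf 1\{j\in Q,\ j'\notin Q\}}{|Q|}\Big].$$

The last expectation is at most $1/4$. The expected gain of this ranking is therefore at least $(\frac12-\frac14)\|f\|\ge\Phi/8$.

**Step 3: the displayed gain is small.** Fix a policy, and let $x$ be its expected time fractions on $[0,T]$ under this prior. Let $m_j$ be the posterior mean of $\xi_j$ given the history $\mathcal H_t$ at time $t\le T$. The divergence between the two possible laws of a review of $j$ is at most $22\rho^2f_j^2$ in either direction. Pinsker's inequality, independence of the signs and convexity of the divergence give

$$\mathbb Em_j^2\le2I(\xi_j;\mathcal H_t)\le2I(\xi_j;\mathcal H_t\mid\xi_{-j})\le22\rho^2f_j^2\,T\nu_j(x).$$

The set $S=\{j\in J:v_j^2T\nu_j(x)\ge32n\}$ is cheap, so $\|v\mathbf 1_S\|\le\Phi/100$. For $j\notin S$, we have $\mathbb P(|m_j|>1/100)\le Cn\rho^2$. Choose $\rho$, depending only on $\kappa$ and $\gamma$, so that $\kappa(Cn\rho^2)^\gamma\le1/100$.

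Split the items into $S$, the other items with $|m_j|\le1/100$, and the rest. Using (6) for the last group, the expected displayed gain is at most

$$\mathbb E\|(f_jm_j)_j\|\le\frac{3\Phi}{100}.$$

The expected regret rate is thus at least $\rho\Phi(\frac18-\frac3{100})$ at every time $t\le T$. Integrating completes the proof. ∎
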